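# The Worst-Case Cost of Fixed Dispatch Parameters in the Agile Virtual Power Plant

Claude

*Autonomous unpublished manuscript*

***Abstract*— The optimal strategy for an Agile Virtual Power Plant recomputes its dispatch parameters from the energy levels at every sample. This paper determines what is lost when the parameters are fixed or seldom updated. The local units are lossless power and energy constrained integrators, the imbalance is nonnegative, and the horizon is unrestricted.**

**It is proved that every portfolio has fixed dispatch curves which follow every feasible imbalance sequence, provided that the energy capacities are multiplied by $e$. No smaller constant works for all portfolios. With $N$ units and at most $r$ updates, the worst-case factor is**

$$e-\left(\frac e2+o(1)\right)\left(\frac{2\pi(r+1)}{N}\right)^{2/3}\qquad\text{as } \frac{N}{r+1}\to\infty .$$

**Thus the factor $e$ requires no updates, while each fixed factor in $[1,e)$ requires $\Theta(N)$ updates in the worst case. A two-unit example compares the strategies.**

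## I. INTRODUCTION

A Virtual Power Plant absorbs imbalances by dividing them among flexible consumers, called local units. The division is often governed by parameters that are set in advance, such as a merit order, participation factors, droop curves or cost curves. Such parameters are attractive because they need to be communicated only once.

Petersen, Bendtsen and Stoustrup [1] argue that the parameters should instead follow the state of the units. For a nonnegative imbalance they give a quadratic program, solved at every sample, which is optimal whatever the future brings. This raises a question that [1] does not address: how much is gained over the *best* fixed parameters, and how many updates does it take to collect the gain?

The state-dependent strategy is also studied in [2], [3] and [4], where the feasible sequences are characterized and unserved energy is minimized. Proportional and affine policies are considered in [5], and are optimized for a given instance by linear programming. In [6], fixed orders and proportional dispatch are compared numerically with the state-dependent strategy. We know of no earlier bound for the best fixed rule that is uniform over portfolios, and of no bound on the number of updates needed to improve on it.

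Our methods are closest to those of online bidding, where the optimal randomized ratio is $e$ [7]. The same constant is optimal for fractional load balancing on a hierarchy of servers [8]. We borrow randomized doubling and the form of the dual certificate from [7], and our worst-case portfolios imitate the hierarchy of [8]. Deterministic bidding with a given number of possible targets is considered in [9].

This paper makes two contributions for the model of [1]. First, fixed dispatch curves need at most $e$ times the energy capacity and no additional power, for arbitrary ratings. Second, the worst-case trade-off between capacity and updates is determined when the number of units per update is large, including its exponent and leading constant. As a by-product we obtain the rate at which the randomized bidding ratio approaches $e$ as the number of targets grows.

Section II defines fixed rules and updates. Section III contains the results and their proofs, Section IV gives an example, and Section V discusses the scope of the results.

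## II. PROBLEM FORMULATION

### A. Power and Energy Constrained Local Units

A portfolio consists of $N$ local units with power limits $\overline P_i>0$ and capacities $\overline E_i>0$. As in [1], the sampling time is one and

$$E_i(k+1)=E_i(k)+P_i(k),\qquad 0\le P_i(k)\le\overline P_i,\qquad E_i(k)\le \overline E_i .$$

Energy is measured from the initial level, so $E_i(0)=0$. We write $d(k)$ for the imbalance, which is called $P_{Dispatch}(k)$ in [1]. A sequence $d$ of any finite length is *feasible* if these constraints can be met with $\sum_iP_i(k)=d(k)$ for all $k$.

The units are numbered by nonincreasing *Agility Factor* $\mathcal K_i=\overline E_i/\overline P_i$. For $j=0,\dots,N$ put

$$p_j=\sum_{i\le j}\overline P_i,\qquad v_j=\sum_{i>j}\overline E_i .$$

Units $1,\dots,j$ absorb at most $p_j$ per sample, so every feasible sequence satisfies

$$0\le d(k)\le p_N,\qquad \sum_k\,(d(k)-p_j)^+\le v_j,\quad j=0,\dots,N. \tag{1}$$

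### B. Dispatch with a Limited Number of Updates

**Definition 1 (Dispatch Rule):** A *rule* is a list of functions $\phi_i:[0,p_N]\to[0,\overline P_i]$ with $\sum_i\phi_i(d)=d$.

**Definition 2 (Strategy with $r$ Updates):** A strategy starts with an installed rule $\phi$. At sample $k$, knowing the portfolio, the past and $d(k)$, it deterministically does one of two things:

- It dispatches $\phi_i(d(k))$ to each unit $i$.
- It makes an *update*. It then divides $d(k)$ in any way that respects the power limits, and installs a new rule.

A strategy *with $r$ updates* makes at most $r$ updates on every feasible sequence. The case $r=0$ is a *fixed rule*.

**Definition 3 (Capacity Factor):** A strategy has *factor* $\beta$ if $\sum_kP_i(k)\le\beta\overline E_i$ for every unit and every feasible sequence. Let $\beta(N,r)$ be the infimum of those $\beta$ for which every portfolio of $N$ units has a strategy with $r$ updates and factor $\beta$.

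**Remark 1 (Reserve):** Feasibility always refers to the original capacities. A feasible history remains feasible when it is extended by any value up to the reserve of the original portfolio. Hence a strategy with factor $\beta$, run with capacities $\beta\overline E_i$, offers at every sample at least the reserve of the optimal strategy of [1]. Alternatively, by scaling, the original portfolio can use the strategy to follow every feasible sequence divided by $\beta$.

## III. OPTIMAL DISPATCH WITH FEW UPDATES

We first construct fixed rules and then show how updates improve them. A matching lower bound completes the main result, Theorem 2.

### A. Fixed Rules

The first lemma counts the updates made by the known optimal strategy in its continuous-time form [2], [4].

**Lemma 1:** There is a strategy which, on every sequence satisfying (1), makes at most $N-1$ updates and keeps each unit within $\overline E_i$.

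*Proof:* Group the units by their current factors $(\overline E_i-E_i)/\overline P_i$. Load the groups in order, and share within each group in proportion to $\overline P_i$. Regard each sample as a unit time interval with constant imbalance, and merge neighboring groups when their factors meet. The factors then stay ordered. A sample containing a merger is an update, and there are at most $N-1$ mergers.

Suppose that the last group is $\{j+1,\dots,N\}$ at some time. The boundary after unit $j$ has been present from the start, so these units have received $\int(d-p_j)^+\le v_j$ in total. Their common factor, which is the smallest in the portfolio, is therefore nonnegative. ∎

The next lemma lets the portfolio emulate a set of *virtual units* through a fixed linear map. It is a version of Blackwell's comparison theorem [10].

**Lemma 2:** Let finitely many virtual units $I$ have power limits $Q_I\ge0$ and capacities $F_I\ge0$, with $\sum Q_I\le p_N$ and $\sum F_I\le\beta v_0$. Suppose that for each $0<j<N$ there is a set $S_j$ with

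$$\sum_{I\in S_j}Q_I\le p_j,\qquad \sum_{I\notin S_j}F_I\le\beta v_j. \tag{2}$$

Then there are $a_{iI}\ge0$ with $\sum_ia_{iI}=1$ such that

$$\sum_Ia_{iI}Q_I\le\overline P_i,\qquad \sum_Ia_{iI}F_I\le\beta\overline E_i,\qquad i=1,\dots,N.$$

*Proof:* Let $S_0$ be empty and let $S_N$ contain all virtual units, so that (2) holds for every $j$. Given $s>0$, the ordering of the units yields a $j$ with $\sum_i\min(s\overline P_i,\beta\overline E_i)=sp_j+\beta v_j$. Hence

$$\sum_IG(Q_I,F_I)\le\sum_iG(\overline P_i,\beta\overline E_i) \tag{3}$$

for $G(Q,F)=\min(sQ,F)$. By assumption, (3) also holds for $G=Q$ and $G=F$.

If the $a_{iI}$ do not exist, separation gives $\lambda_i,\nu_i\ge0$ for which $G(Q,F)=\min_i(\lambda_iQ+\nu_iF)$ satisfies

$$\sum_IG(Q_I,F_I)>\sum_i(\lambda_i\overline P_i+\nu_i\beta\overline E_i)\ge\sum_iG(\overline P_i,\beta\overline E_i).$$

On $F\ge0$, the function $G(1,F)$ is nonnegative, nondecreasing, concave and piecewise linear. By homogeneity, $G$ is a nonnegative combination of $Q$, $F$ and functions $\min(sQ,F)$. This contradicts (3). ∎

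**Definition 4 (Profile):** A *profile* is a continuous nonincreasing function $y:\mathbb R\to(0,\infty)$ with $y(0)=v_0$ and $y(\infty)=0$. Put

$$g(t)=\min\{j:v_j\le y(t)\},\qquad t_j=\max\{t:y(t)\ge v_j\}\quad (j<N).$$

A bounded interval $I\subset[0,\infty)$ defines a virtual unit with load and power limit

$$\psi_I(d)=\int_I\big[\min(d,p_{g(t)})-\min(d,p_{g(t-1)})\big]\,dt,\qquad Q_I=\psi_I(p_N).$$

The variable $t$ labels virtual units and is unrelated to the sample number. Each $\psi_I$ is continuous, nondecreasing and piecewise linear, with values in $[0,Q_I]$.

**Lemma 3:** We have $Q_{[0,t_j]}\le p_j$ for $j<N$. If $T\ge t_{N-1}+1$, then $\psi_{[0,T]}(d)=d$ on $[0,p_N]$. Every feasible sequence satisfies

$$\sum_k\big[\psi_I(d(k))+\psi_{I+1}(d(k))\big]\le\int_Iv_{g(t-1)}\,dt. \tag{4}$$

*Proof:* Since $g=0$ for $t\le0$, telescoping gives $\psi_{[0,T]}(d)=\int_{T-1}^T\min(d,p_{g(t)})\,dt$. The first two claims follow because $g\le j$ up to $t_j$, and $g=N$ after $t_{N-1}$. Moreover,

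$$\psi_I(d)+\psi_{I+1}(d)=\int_I\big[\min(d,p_{g(t+1)})-\min(d,p_{g(t-1)})\big]dt\le\int_I(d-p_{g(t-1)})^+dt.$$

Summing over the samples and using (1) gives (4). ∎

**Theorem 1:** Every portfolio has a fixed rule with factor $e$ whose components are continuous, nondecreasing and piecewise linear.

*Proof:* Take $y(t)=v_0e^{-t}$ and cut $[0,t_{N-1}+1]$ into intervals at the points $t_j$. By (4), virtual unit $I$ absorbs at most $F_I=\int_Iy(t-1)\,dt$. The virtual units before $t_j$ have total power at most $p_j$. Those after $t_j$ have total capacity at most $\int_{t_j}^\infty y(t-1)\,dt=ev_j$. Lemma 2 applies with $\beta=e$, and $\phi_i=\sum_Ia_{iI}\psi_I$ is the required rule. ∎

**Remark 2 (Fixed Costs):** The rule of Theorem 1 is an ordinary economic dispatch with fixed costs. Define the convex, piecewise quadratic functions

$$c_i(x)=\max_{0\le s\le p_N}\Big(sx-\int_0^s\phi_i\Big).$$

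Then $\phi_i(d)$ is the unique minimizer of $c_i(x)-dx$ on $[0,\overline P_i]$. So the rule minimizes $\sum_i c_i(P_i)$ subject to the power limits and $\sum_i P_i=d$.

Linear costs do not suffice. If all capacities are equal, a small constant imbalance sends the entire volume $v_0$ to the first unit of a fixed merit order. The factor is then $N$.

### B. Rules with Updates

The profile in Theorem 1 solves $\beta y'(t)=-y(t-1)$ with $\beta=e$. For $\beta<e$ this equation has no eventually positive solution [11]. Two effects allow a smaller $\beta$: the delayed term may be rounded down to one of the $v_j$, and an update saves capacity. The following construction uses both.

Fix $B\ge1$ and a small $\omega>0$, and put

$$\beta=\frac{e}{1+\omega^2/2},\qquad \eta=eB\omega,\qquad y(t)=v_0e^{-(1-B\omega)t}\quad(t\le0).$$

*Levels.* Start with the levels $y(-1),v_0,\dots,v_{N-1}$ and $v_{N-1}e^{-l}$ for $l=1,2,\dots$. Measure the gaps between neighboring levels on a logarithmic scale. Insert further levels to divide every gap longer than $8B^2\omega^2$ into gaps with lengths in $[4B^2\omega^2,8B^2\omega^2]$.

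Call a gap *short* if its length is below $4B^2\omega^2$. For small $\omega$ there are fewer than $N$ short gaps. Let $q(y)$ be the largest level not exceeding $y$, and note that $v_{g(t-1)}\le q(y(t-1))$ for $t\ge0$.

*Dynamics.* For $t>0$ let

$$\beta y'(t)=-\sigma(t),\qquad \sigma(t)=q(y(t-1)), \tag{5}$$

except that $\sigma$ is modified during reliefs. A *relief* at $T$ uses

$$J=[T,T+\eta],\qquad J'=J+1,\qquad F=\int_Jq(y(t-1))\,dt,\qquad F'=\eta\,q(y(T))\le F.$$

It sets $\sigma=0$ on $J$ and $J'$. It adds $(F-F')/\eta$ to $\sigma$ on $J+\eta$, and adds $F'/\eta$ on $J'+\eta$.

*Timing.* Put

$$\Lambda(t)=-\ln y(t)-t,\qquad u(t)=2\int_0^1(1-s)\Lambda'(t-s)\,ds .$$

A *crossing* is a time $t\ge0$ at which $y(t-1)$ is a level. A relief is started at every crossing $T$ with $u(T)\ge B\omega$, unless a pause is in progress. Each relief starts a *pause*, which lasts until the first crossing after $T+\omega^{-1/4}$.

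**Lemma 4:** For every $c<2\pi$ there are $B$ and $\omega_0>0$ with the following property. For every portfolio and every $\omega<\omega_0$, the construction yields a profile with at most $N\omega^3/c$ reliefs.

*Proof:* All error terms refer to $\omega\to0$ and depend only on $B$. Put $m(t)=\Lambda(t)-\Lambda(t-1)$. For $t\le0$ we have $m=u=-B\omega$. We work up to the first time, if any, at which $|m|=\omega^{3/4}$. The function $y$ cannot vanish before that time.

*Step 1: Two identities.* Define $\kappa$ by $1+\kappa=e\sigma/(\beta y(t-1))$. Then (5) becomes $1+\Lambda'=(1+\kappa)e^m$. Since $u'=2(\Lambda'-m)$,

$$u'=2(e^m-1-m)+2\kappa e^m\qquad(t>0). \tag{6}$$

We also have

$$m(t)-u(t)=\int_0^1(2s-1)\Lambda'(t-s)\,ds,\qquad \Lambda'=(m-u)+u+u'/2.$$

The kernel $2s-1$ has integral $0$ and absolute integral $1/2$. Writing $U(t)=\int_{t-1}^t|u'|$, we get

$$|m-u|(t)\le\tfrac12\sup_{[t-1,t]}|m-u|+U(t).$$

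Iteration gives

$$|m-u|(t)\le\sum_{l\ge0}2^{-l}\sup_{[t-l,t]}U. \tag{7}$$

*Step 2: A relief.* Wherever $\sigma$ is unmodified,

$$\kappa=\omega^2/2-\xi+O(\omega^4),\qquad \xi(t)=\ln\frac{y(t-1)}{q(y(t-1))}\in[0,8B^2\omega^2].$$

There $\Lambda'=O(\omega^{3/4})$ and $u'=O(\omega^{3/2})$.

Consider a relief at $T$. We have $y(T)/y(T-1)=1/e+o(1)$ and $F/\eta=(1+o(1))\,y(T-1)$. On the four intervals $J$, $J+\eta$, $J'$, $J'+\eta$, taken in turn, $\kappa$ therefore equals

$$-1,\qquad 1-1/e+o(1),\qquad -1,\qquad 1+o(1).$$

The last value uses that $\Lambda'$ is bounded on $J+\eta$. By (6), these intervals change $u$ by $-2\eta/e+o(\omega)$, with total variation $O(\omega)$. The rest of the pause contributes $O(\omega^{5/4})$. So a complete pause changes $u$ by $-2B\omega+o(\omega)$.

It follows that $U=O(\omega)$ always, and $U(t)=O(\omega^{3/2})$ unless a relief started in $[t-3,t]$. By (7), $m-u=O(\omega)$ always, and $m-u=O(\omega^{3/2})$ outside pauses.

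*Step 3: A gap.* Suppose that $y(t-1)$ passes through a gap of length $\delta$ outside a pause, starting with $|u|\le4B\omega$. Then $\xi$ falls from $\delta$ to $0$ at speed $1+O(\omega^{3/4})$. By (6) and Step 2, the change in $u$ is

$$\delta\big(u^2+\omega^2-\delta+O(\omega^{5/2})\big), \tag{8}$$

where $u$ is the starting value.

This change is $O(\omega^4)$, and it is positive when $u\le-3B\omega$. By induction, $|u|\le4B\omega$ at all crossings outside pauses. Each pause starts with $u=B\omega+o(\omega)$ and ends with $u=-B\omega+o(\omega)$.

Thus $u$ and $m$ are $O(\omega)$ throughout, and $|m|$ never reaches $\omega^{3/4}$. Hence $y$ stays positive and tends to zero. It is nonincreasing because $\sigma\ge0$, so it is a profile.

*Step 4: Counting.* Define

$$\Phi(u)=\int_{-B\omega}^u\frac{4\,ds}{(s^2+\omega^2)^2}\qquad(|u|\le B\omega),$$

and extend $\Phi$ continuously by constants.

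Maximizing (8) over $\delta$ bounds the change in $u$ by $(1+o(1))(u^2+\omega^2)^2/4$. Any gap outside a pause therefore increases $\Phi(u)$ by at most $1+o(1)$. A gap that is not short does not increase $\Phi(u)$ at all. Indeed, (8) is then negative if $|u|\le\frac32B\omega$, and $\Phi$ remains zero if $u<-\frac32B\omega$.

At time $0$ and at the end of each pause, $\Phi=o(\omega^{-3})$. At the start of each relief, $\Phi=c_B\omega^{-3}$, where

$$c_B=\int_{-B}^B\frac{4\,ds}{(1+s^2)^2}\longrightarrow2\pi\qquad(B\to\infty).$$

Each relief is thus preceded by its own set of at least $(c_B-o(1))\omega^{-3}$ short gaps. Choosing $B$ with $c_B>c$ completes the proof. ∎

**Lemma 5:** If the profile of Lemma 4 has $r$ reliefs, then the portfolio has a strategy with $r$ updates and factor $\beta=e/(1+\omega^2/2)$.

*Proof:* Choose $T_*\ge t_{N-1}+1$ beyond all reliefs. Cut $[0,T_*]$ at the points $t_j$ and at the endpoints of all the intervals $J$ and $J'$. Since $y$ is constant on $J$ and on $J'$, neither interval is cut internally. Give every other piece $I$ the load $\psi_I$ and the capacity $F_I=\int_Iq(y(t-1))\,dt$, which suffices by (4).

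The two virtual units of a relief jointly receive $\hat d=\psi_J(d)+\psi_{J'}(d)\le Q_J+Q_{J'}$. Since $(\hat d-Q_J)^+\le\psi_{J'}(d)$, applying (4) to $J$ and to $J'$ gives

$$\sum_k\hat d(k)\le F,\qquad \sum_k(\hat d(k)-Q_J)^+\le F'.$$

We claim that the pair can follow $\hat d$ with at most one update, using capacities such that

$$F_J+F_{J'}\le F,\qquad F_{J'}\le F'. \tag{9}$$

There are three cases.

- If one power limit is zero, the other unit takes the whole load, and (9) follows from the two bounds above.
- If both are positive and $(F-F')/Q_J\ge F'/Q_{J'}$, apply Lemma 1 to two units with capacities $F-F'$ and $F'$.
- Otherwise, divide $\hat d$ in proportion to the power limits. Unit $J'$ then receives at most $FQ_{J'}/(Q_J+Q_{J'})<F'$, and the pair receives at most $F$.

Let $S_j$ consist of the pieces before $t_j$. Their total power is at most $p_j$ by Lemma 3. By (9) and the definition of a relief, the remaining pieces have total capacity at most

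$$\int_{t_j}^\infty\sigma=\beta y(t_j)=\beta v_j.$$

To see this, note that if both $J$ and $J'$ lie after $t_j$, then so do both additions to $\sigma$, which total $F$. If only $J'$ does, then so does the addition $F'$. In the same way, the total capacity of all pieces is at most $\beta v_0$.

Lemma 2 now maps the virtual loads to the real units by a fixed matrix. The resulting rule changes only when one of the $r$ pairs updates. ∎

### C. Lower Bound

The next lemma supplies a dual certificate of the type used in [7]. Its test function is a perturbation of $1-\cos$, the extremal in the one-dimensional Nash inequality [12].

**Lemma 6:** For all large $n$ there are numbers $0=V_0<V_1<\dots<V_n$, $W_1>\dots>W_n>0$ and $f_1,\dots,f_n>0$ such that

$$\sum_{j=i}^bf_j\le W_iV_b\qquad(1\le i\le b\le n) \tag{10}$$

and

$$\rho_n:=\frac{\sum_jf_j}{\sum_iW_i(V_i-V_{i-1})}=e-\Big(\frac e2+o(1)\Big)\Big(\frac{2\pi}n\Big)^{2/3}. \tag{11}$$

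*Proof:* Put $\omega=(2\pi/n)^{1/3}$, $L=2\pi/\omega$ and

$$z(x)=1+\omega-\cos\omega x,\qquad h=z^2,\qquad f=h-\tfrac12(z')^2-\tfrac12h'+\tfrac1{12}h''-\omega^{11/5}.$$

Then $z\ge\omega$, $|z'|\le\omega$ and $(z')^2\le2\omega^2z\le2\omega h$. Consequently

$$|h'|\le3\omega^{1/2}h,\qquad |h''|\le6\omega^2z\le6\omega h.$$

Hence $0<f\le(1+O(\omega^{1/2}))h$ for large $n$. Also, $h'''$ and $((z')^2)'$ are $O(\omega^3)$.

*Step 1: An integral inequality.* We show that for all $a$ and all $\tau>0$,

$$\int_a^{a+\tau}f\le e^{\tau-1}h(a). \tag{12}$$

Put $\theta=\tau-1$. The bounds above show that the integral is at most $\tau h(a)\exp\big(O(\omega^{1/2})(1+\tau)\big)$. The quantity $\tau-1-\ln\tau$ is at least a positive constant times $(1+\tau)\min(1,\theta^2)$. So (12) holds unless $\theta=O(\omega^{1/4})$.

In that remaining case, Taylor expansion at $a$ gives

$$\int_a^{a+\tau}f=\tau h+\frac{\tau\theta}2h'+\frac{\tau\theta(2\tau-1)}{12}h''-\frac\tau2(z')^2-\tau\omega^{11/5}+O(\omega^3).$$

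With $\zeta=\theta z(a)$, it follows that

$$e^\theta h-\int_a^{a+\tau}f=\frac\tau2(\zeta-z')^2+\tau\omega^{11/5}+O\big(|\theta|\zeta^2+|\zeta|\omega^2+\omega^3\big).$$

Since $|\zeta|\le|\zeta-z'|+\omega$, the error is $O(\omega^{1/4})(\zeta-z')^2+O(\omega^{9/4})$. The first two terms dominate it, which proves (12).

*Step 2: Discretization.* Choose $0=x_0<\dots<x_n=L$ so that $z$ has the same integral, namely $(1+\omega)\omega^2$, over every cell. For $j\ge1$ set

$$V_j=e^{x_j},\qquad W_j=e^{-x_{j-1}}h(x_{j-1}),\qquad f_j=e\int_{x_{j-1}}^{x_j}f.$$

The $W_j$ decrease because $|h'|<h$, and (10) follows from (12).

Let $H=\int_0^Lh=3\pi/\omega+O(1)$. By periodicity and $\int_0^L(z')^2=\pi\omega$,

$$\sum_jf_j=e\big(H-\pi\omega/2+o(\omega)\big).$$

The cell lengths $\delta_j$ are at most $2\omega$, and $\delta_jz=\omega^2(1+O(\omega))$ throughout cell $j$. Therefore

$$\Big|\sum_jh(x_{j-1})\delta_j-H\Big|\le\sum_j\delta_j\int_{x_{j-1}}^{x_j}2z|z'|=O(\omega^2)\int_0^L|z'|=O(\omega^2).$$

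The denominator in (11) thus equals

$$h(0)+\sum_jh(x_{j-1})(e^{\delta_j}-1)=H+\tfrac12n\omega^4+O(\omega^2)=H+\pi\omega+O(\omega^2).$$

Division gives $\rho_n=e(1-\omega^2/2+o(\omega^2))$, which is (11). ∎

**Lemma 7:** Let $n$ be as in Lemma 6, and let $N\ge(r+1)n$, $\beta<\rho_n$ and $\alpha\ge1$. Some portfolio of $N$ units has no strategy with $r$ updates and factor $\beta$, even if the strategy may use the power limits $\alpha\overline P_i$.

*Proof:* Splitting a unit into proportional parts preserves the feasible sequences, and a strategy for the parts gives one for the whole. So we may assume $N=(r+1)n$.

For a small $\varepsilon>0$, form blocks $\ell=0,\dots,r$ of units $(\ell,i)$, $i=1,\dots,n$, with

$$\overline E_{\ell,i}=\varepsilon^{-\ell}(V_i-V_{i-1}),\qquad \overline P_{\ell,i}=\varepsilon^{\ell n+i}.$$

For block $\ell$ define test sequences $D_1,\dots,D_n$. For $j=i,\dots,n$ in turn, the sequence $D_i$ contains

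$$\big\lfloor\varepsilon^{-\ell}f_j/(W_i\overline P_{\ell,j})\big\rfloor$$

samples of size $\overline P_{\ell,j}$.

Each test is feasible for block $\ell$ alone. Indeed, a sample of size $\overline P_{\ell,j}$ can be divided arbitrarily among units $(\ell,1),\dots,(\ell,j)$. By (10), the volume up to stage $j$ does not exceed their total capacity $\varepsilon^{-\ell}V_j$.

Consider a strategy with factor $\beta$ after a history that is feasible for the blocks before $\ell$. Let $\phi$ be the installed rule, and suppose that none of the tests causes an update. Put $s_{ij}=\phi_{\ell,i}(\overline P_{\ell,j})/\overline P_{\ell,j}$. The load on unit $(\ell,i)$ during $D_i$ gives

$$\sum_{j\ge i}s_{ij}\,(f_j/W_i-\varepsilon)\le\beta(V_i-V_{i-1}). \tag{13}$$

Now consider the other shares of a sample of size $\overline P_{\ell,j}$. The units after $(\ell,j)$ take a share $O(\varepsilon)$, because of their power limits. The earlier blocks also take a share $O(\varepsilon)$. This is because their enlarged capacity is $O(\varepsilon^{1-\ell})$, while $D_1$ contains a volume of order $\varepsilon^{-\ell}$ at this sample size. Hence $\sum_{i\le j}s_{ij}\ge1-O(\varepsilon)$.

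Multiplying (13) by $W_i$ and summing over $i$ gives

$$\sum_jf_j-O(\varepsilon)\le\beta\sum_iW_i(V_i-V_{i-1}).$$

For small $\varepsilon$ this contradicts $\beta<\rho_n$. So some test causes an update. Concatenating such tests for $\ell=0,\dots,r$ gives a feasible sequence with at least $r+1$ updates. ∎

**Theorem 2:** As $N/(r+1)\to\infty$, uniformly in $r\ge0$,

$$\beta(N,r)=e-\Big(\frac e2+o(1)\Big)\Big(\frac{2\pi(r+1)}N\Big)^{2/3}.$$

The same formula holds if strategies may exceed the power limits by any fixed factor. In particular, the constant in Theorem 1 is optimal.

*Proof:* For the lower bound, apply Lemmas 6 and 7 with $n=\lfloor N/(r+1)\rfloor$.

For the upper bound, fix $0<c'<c<2\pi$ and put $\omega^3=c'(r+1)/N$. When $N/(r+1)$ is large, Lemma 4 gives a profile with fewer than $r+1$ reliefs. Lemma 5 then gives $\beta(N,r)\le e/(1+\omega^2/2)$. Finally let $c'\to2\pi$. ∎

**Corollary 1:** Let $R(N,\beta)$ be the least number of updates with which factor $\beta$ is attainable for every portfolio of $N$ units.

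1. If $\beta\ge e$, then $R(N,\beta)=0$.
2. If $1\le\beta<e$ is fixed, then $R(N,\beta)=\Theta(N)$ as $N\to\infty$.
3. As $\gamma\downarrow0$, the lower and upper limits of $R(N,e-\gamma)/N$ for $N\to\infty$ both equal $(1+o(1))\,(2\gamma/e)^{3/2}/(2\pi)$.

*Proof:* The first claim is Theorem 1. For the second, choose $n$ with $\rho_n>\beta$. Lemmas 1 and 7 give $\lfloor N/n\rfloor\le R\le N-1$. The third follows by inverting the formula of Theorem 2. ∎

**Remark 3 (Online Bidding):** In online bidding, increasing bids are paid until one reaches an unknown target. Among all sets of $n$ possible targets, the worst optimal randomized ratio is $e-(e/2+o(1))(2\pi/n)^{2/3}$.

For the upper bound, call the targets $v_0>\dots>v_{n-1}$ and take the profile without reliefs used in Theorem 2 for $r=0$. Bid the positive values $v_{g(t)}$, where $t$ runs downward through a uniformly shifted copy of $\mathbb Z$. The expected payment for target $v_j$ is at most $\int_{t_j-1}^\infty v_{g(t)}\,dt\le\beta v_j$.

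For the lower bound, draw the target from $V_1,\dots,V_n$ so that it is at least $V_i$ with probability $W_i/W_1$. By (10), every bid sequence has expected payment at least $\sum_jf_j/W_1$. This is $\rho_n$ times the expected target.

## IV. EXAMPLE

Consider two units with $\overline P_1=1$, $\overline P_2=100$ and $\overline E_1=\overline E_2=600$. The following sequences are feasible:

- Sequence (a) has 1200 samples of size 1.
- Sequence (b) has 594 samples of size 1 and six samples of size 101.

A fixed merit order sends all of (a) to one unit. Fixed participation factors must be $1/101$ and $100/101$ in order to follow (b), and they then send almost all of (a) to unit 2.

Now take $\phi_1(d)=\min(2d/3,1)$ and $\phi_2(d)=d-\phi_1(d)$. We have $\phi_1(d)\le2d/3$ and $\phi_2(d)\le d/3+\frac23(d-1)^+$. By (1), neither unit receives more than 800 on any feasible sequence.

This rule is nearly the best one. For an arbitrary fixed rule put $a=\phi_1(1)$. Sequence (a) sends $1200a$ to unit 1, and sequence (b) sends $600+594(1-a)$ to unit 2. The larger of these always exceeds 798. Table I collects the results.

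| Strategy | Updates | Capacity factor |
|---|---|---|
| Fixed merit order | 0 | 2 |
| Fixed participation factors | 0 | 200/101 |
| Best fixed rule | 0 | between 1.33 and 4/3 |
| Strategy of Lemma 1 | 1 | 1 |

TABLE I: Capacity factors for the two-unit portfolio.

## V. DISCUSSION

For lossless units and a nonnegative imbalance, state-dependent dispatch parameters are worth at most a factor $e$ in energy capacity, and this bound is sharp. In the worst case, any fixed improvement on $e$ requires a number of updates proportional to the number of units. This holds even when the updates are timed with full knowledge of the state.

The worst-case portfolios have widely separated ratings and need long horizons. A given portfolio may require much less, as the example shows. Theorem 2 is asymptotic and does not give the exact value of $\beta(N,r)$ when $N/(r+1)$ is small. Two-sided imbalances, storage losses and ramp constraints are outside the model, and the corresponding trade-offs are left open.
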